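# A second symmetry point in the level statistics of a metal grain with a many-mode contact to a superconductor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metal grain in a magnetic field is modeled by the Gaussian unitary ensemble and coupled by $N$ modes to a superconductor with gap $\Delta$. The mean number of excitations below any energy $E<\Delta$ is computed exactly, for all $N$, all tunnel probabilities, and all level spacings $\delta$. For $N\to\infty$ modes of equal tunnel probability $\Gamma$, the low-energy density of states of Frahm, Brouwer, Melsen, and Beenakker remains valid after unfolding as long as $\Delta-E\gg\Gamma^2\Delta/N$. This range is optimal, because the spectrum has a second symmetry point just below $\Delta$. For a ballistic contact with $N\to\infty$ and $\Delta/\delta\to\infty$, the levels around this point converge to the ensemble of class D ($N$ even) or class B ($N$ odd) if and only if $\Delta/\delta=o(\sqrt N)$.

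---

A magnetic field destroys the proximity effect in a metal grain, except within a few level spacings of the Fermi level. There electron-hole symmetry produces the level statistics of class C, discovered by Altland and Zirnbauer [1]. Frahm, Brouwer, Melsen, and Beenakker [2] derived this statistics from the Gaussian unitary ensemble (GUE) of the isolated grain. As a function of $x=E/\delta$ they found the density of states

$$\rho_{\rm C}(x;g_{\rm A})=1-\frac{\sin\pi x}{\pi x}\int_0^\infty ds\,e^{-s}\cos\Big(\pi x\sqrt{1+4s/g_{\rm A}}\Big),\tag{1}$$

where $g_{\rm A}$ is the Andreev conductance of the contact and $\rho_{\rm C}(x;0)=1$. Their theory requires $E\ll\Delta$. In a footnote they state that a short dwell time in the grain only replaces $\delta$ by an effective spacing $\delta_{\rm eff}$.

Koziy and Skvortsov [3] rederived Eq. (1) and added the crossover from class CI to class C, again for $E\ll\Delta$ (see Ref. [4] for a review). Near $\Delta$, quasiclassical theory predicts a secondary gap in the presence of time-reversal symmetry [5], and in junctions of zero dwell time levels can stick to the gap edge [6]. We know of no theory for the grain in a magnetic field that resolves individual levels at these energies. Since Eq. (1) tends to 1 at large $x$, one would expect a featureless density all the way up to $\Delta$.

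Here we determine how far this expectation is correct in the model of Ref. [2]. We first obtain the mean counting function exactly (Theorem 1). For $N\to\infty$ modes of equal tunnel probability $\Gamma$, it shows that Eq. (1) holds in an unfolded energy $x(E)$ whenever $\Delta-E\gg\Gamma^2\Delta/N$ (Theorem 2). In the same limit, if $1\ll\Delta/\delta\lesssim\sqrt N$, it fails around $x=N/2$. The density as a function of $y=x-N/2$ is then

$$\begin{aligned}\rho_{\rm even}(y;\sigma)&=1+\sin\pi y\int_1^\infty d\lambda\,e^{-\sigma^2(\lambda^2-1)/2}\sin\pi y\lambda,\\ \rho_{\rm odd}(y;\sigma)&=1+\cos\pi y\int_1^\infty d\lambda\,e^{-\sigma^2(\lambda^2-1)/2}\cos\pi y\lambda,\end{aligned}\tag{2}$$

according to the parity of $N$, with $\sigma$ of order $\Delta/(\delta\sqrt N)$. For $\sigma\to0$ these become

$$\rho_{\rm even}(y;0)=1+\frac{\sin2\pi y}{2\pi y},\qquad \rho_{\rm odd}(y;0)=1-\frac{\sin2\pi y}{2\pi y}+\delta_0(y),\tag{3}$$

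where $\delta_0$ is a unit point mass. Equation (3) gives the densities of classes D and B [1,7], which are normally associated with broken spin-rotation symmetry and Majorana modes. For a ballistic contact we prove convergence of the entire local level statistics, with a sharp threshold (Theorem 3).

The reason for the second symmetry point is simple. For a ballistic contact and zero dwell time the levels are determined by $SS^*$, where $S$ is the scattering matrix of the grain and the asterisk denotes complex conjugation. The spectrum of $SS^*$ is mirror symmetric about both $-1$ and $+1$. The first point is the Fermi level and the second is the gap edge. A nonzero mean dwell time pulls the second point into the discrete spectrum, by $\Delta/\delta$ levels. We will see that fluctuations of the dwell time destroy the symmetry only when $\Delta/\delta$ reaches $\sqrt N$.

We use the model of Ref. [2] in the limit of infinite matrix dimension. The grain has level spacing $2\delta$, and spin degeneracy is not counted. In terms of $\varepsilon=\pi E/\delta$, the scattering matrix without a barrier is

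$$S(\varepsilon)=\frac{1-iK(\varepsilon)}{1+iK(\varepsilon)},\qquad K(\varepsilon)=\sum_n\frac{2\,\xi_n\xi_n^\dagger}{\varepsilon-\epsilon_n}.\tag{4}$$

The $\epsilon_n$ form the sine process of density $1/2\pi$, the $\xi_n\in\mathbb C^N$ are independent standard complex Gaussian vectors, and the sum is taken symmetrically.

For a determinantal process with Hermitian kernel and bounded density, ${\rm Var}\sum_nc(\epsilon_n)\le C\int|c|^2$. If the density is also even, the terms of Eq. (4) with $|\epsilon_n|>\Lambda$ therefore have a sum with mean and variance $O(1/\Lambda)$. This tail bound shows that $K$ exists, that its law is invariant under real shifts of $\varepsilon$, and that it is the limit in law of the finite GUE expression (cf. Ref. [8]). For ${\rm Im}\,\varepsilon>0$ one has $\|S\|<1$ almost surely. As $\varepsilon\to i\infty$ the mean of $K$ is $-i$ and its variance vanishes, so $S\to0$ in probability.

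A barrier with tunnel probabilities $\Gamma_j=4X_j/(1+X_j)^2\in(0,1]$ replaces $K$ by $X^{1/2}KX^{1/2}$, where $X={\rm diag}(X_j)$. Equivalently, it replaces $S$ by

$$S_0=\Gamma^{-1/2}(r+S)(1+rS)^{-1}\Gamma^{1/2},\qquad r=\frac{1-X}{1+X}.$$

Put $\varphi=\arccos(E/\Delta)$ and $\zeta=e^{-i\varphi}$. The excitation energies in $(0,\Delta)$ are the roots of ${\rm Det}[1-\zeta^2S_0(\varepsilon)S_0^*(-\varepsilon)]=0$ [2,9]. With the Pauli matrix $\sigma_x$ acting on the electron-hole index, this condition becomes

$${\rm Det}(1-T\mathcal S)=0,\qquad \mathcal S(\varepsilon)=\begin{pmatrix}S(\varepsilon)&0\\0&S(-\varepsilon^*)^*\end{pmatrix},\qquad T=\frac{\zeta\sigma_x-r}{1-r\zeta\sigma_x}.\tag{5}$$

We define $t_j$ and angles $\theta_j,\chi_j\in[0,\pi/2]$ by

$$t_j=\frac{\Gamma_j}{2-\Gamma_j},\qquad\tan\theta_j=t_j\cot\varphi,\qquad\cos\chi_j=\sqrt{1-t_j^2}\,\cos\theta_j.\tag{6}$$

The eigenvalues of $T$ are $\tau_{j\pm}=(\pm\zeta-r_j)/(1\mp r_j\zeta)$. Substitution of $r_j^2=(1-t_j)/(1+t_j)$ gives

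$$\tau_{j+}\tau_{j-}=e^{2i\theta_j},\qquad(\tau_{j+}-\tau_{j-})^2=-4e^{2i\theta_j}\sin^2\chi_j.$$

Hence $\tau_{j\pm}=e^{i(\theta_j\pm\chi_j)}$, up to order and a common sign, neither of which will matter. The unfolded energy is

$$x(E)=\frac1\pi\Big(\varepsilon+\sum_j\theta_j\Big).\tag{7}$$

It increases from $0$ to $x_{\max}=N/2+\Delta/\delta$. Its slope at $E=0$ is the $1/\delta_{\rm eff}$ of Ref. [2].

To count the levels we treat $\varepsilon$ and $\varphi$ as independent variables. The eigenphases $\vartheta_k$ of $T\mathcal S$, followed continuously, are nondecreasing in $\varepsilon$ and strictly decreasing in $\varphi$. Let $n$ be the increment of $\sum_k\lfloor\vartheta_k/2\pi\rfloor$ from $(\varepsilon,\varphi)=(0,\pi/2)$. When both variables take their physical values, $n$ is the number $n(E)$ of levels in $(0,E]$.

The continuous phase of ${\rm Det}\,S$ equals $-2\,{\rm Tr}\arctan K$ plus $2\pi$ for each pole passed. By shift invariance, the phase of ${\rm Det}\,\mathcal S$ has mean $2\varepsilon$. The identity $\lfloor\vartheta/2\pi\rfloor=\vartheta/2\pi-\frac12-\frac1\pi{\rm Im}\ln(1-e^{i\vartheta})$ then yields, for each $\varphi$ and almost every $\varepsilon$,

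$$\langle n\rangle=\frac1\pi\Big(\varepsilon+\sum_j\theta_j\Big)-\frac1\pi\big\langle{\rm Im\,Tr}\ln(1-T\mathcal S)\big\rangle+{\rm const},\tag{8}$$

with a constant that depends on neither variable.

We compute the last average from a group integral. For any list of pairs $\tau_{j\pm}$ in the closed unit disk, and for $u>0$, $0<v<2$, set $c_j=\tau_{j+}\tau_{j-}$ and

$$f_j=1-\tfrac v2(1-c_j),\qquad h_j=1+\tfrac u2(1+c_j),\qquad g_j=\prod_\pm\big[1+\tfrac u2(1-\tau_{j\pm}^2)\big],$$

$$\Psi_T(u,v)=-\frac14\Big(\prod_j\frac{f_j}{\sqrt{g_j}}\Big)\sum_j\frac{(\tau_{j+}-\tau_{j-})^2\,h_j}{f_j\,g_j}.\tag{9}$$

The principal root is taken in each of the two factors of $g_j$.

**Lemma 1.** *Let $U$ be Haar distributed in ${\rm U}(M)$, regarded as a real $2M\times2M$ matrix acting on the real and imaginary parts $(j,\pm)$ of the coordinates. If $T={\rm diag}(\tau_{j\pm})$ with all $|\tau_{j\pm}|<1$, then*

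$$\sum_{n\ge1}\langle{\rm Tr}\,(TU)^n\rangle=-\frac M2\int_0^\infty du\int_0^2dv\,\Psi_T(u,v).$$

*Proof.* Let ${\rm GL}(2M)$ act on polynomials in commuting variables $z_i$ and anticommuting variables $\psi_i$, where $i=(j,\pm)$. We use the Fock inner product $(\cdot,\cdot)$. The operators $d=\sum\psi_i\,\partial/\partial z_i$ and $d^\dagger=\sum z_i\,\partial/\partial\psi_i$ commute with the action.

The space of degree $n-k$ in $z$ and $k\ge1$ in $\psi$ is the direct sum of $\ker d$ and $\ker d^\dagger$. These carry the hook representations $(n-k+1,1^{k-1})$ and $(n-k,1^k)$, the latter being absent if $k=n$. A power sum is the alternating sum of the hook characters [10], so

$${\rm Tr}\,A^n=\sum_{k\ \rm odd}\big[{\rm Tr}(A|\ker d)-{\rm Tr}(A|\ker d^\dagger)\big].$$

The average over $U$ projects on the invariants of ${\rm U}(M)$. By the first fundamental theorem of invariant theory [11], these are generated by the four quadratic invariants

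$$R=\tfrac12\sum_iz_i^2,\qquad\omega=\sum_j\psi_{j+}\psi_{j-},\qquad\alpha_1=dR,\qquad\alpha_2=d^\dagger\omega.$$

There are none for odd $n$. For $n-k=2m+1$ and $k=2l+1$ they are spanned by $w_a=R^m\alpha_a\omega^l/m!\,l!$ with $a=1,2$, which vanish if $l\ge M$. Since $dw_1=0$ and $d^\dagger w_2=0$, the two averaged traces are $(w_a,Tw_a)/(w_a,w_a)$.

We form the generating function $\sum_{m,l}p^mq^l(w_a,Tw_a)$. The $2M$ terms of $\alpha_a$ contribute orthogonally, and each contribution factorizes. A variable $z_i$ gives $(1-p\tau_i^2)^{-1/2}$, or $\tau_i(1-p\tau_i^2)^{-3/2}$ if it occurs in the chosen term. A pair $\psi_{j\pm}$ gives $1+qc_j$, or $\tau_{j\pm}$ if $\psi_{j\pm}$ occurs in that term. Write

$$\Pi=\prod_j(1+qc_j)\prod_i(1-p\tau_i^2)^{-1/2}.$$

The generating functions for $a=1$ and $a=2$ are then

$$\Pi\sum_{j,\pm}\frac{\tau_{j\pm}^2}{(1+qc_j)(1-p\tau_{j\pm}^2)}\qquad\text{and}\qquad\Pi\sum_{j,\pm}\frac{c_j}{(1+qc_j)(1-p\tau_{j\pm}^2)}.$$

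At $T=1$ both give $(w_a,w_a)=2M\binom{M+m}m\binom{M-1}l$. Their difference is

$$\Xi(p,q)=\Pi\sum_j\frac{(\tau_{j+}-\tau_{j-})^2(1+pc_j)}{(1+qc_j)(1-p\tau_{j+}^2)(1-p\tau_{j-}^2)}.$$

This has degree less than $M$ in $q$ and radius of convergence greater than 1 in $p$. Writing the inverse binomial coefficients as beta integrals, we obtain

$$\sum_n\langle{\rm Tr}\,(TU)^n\rangle=\frac M2\int_0^1dp\int_0^\infty dq\,\frac{(1-p)^{M-1}}{(1+q)^{M+1}}\,\Xi(p,q).$$

The substitutions $p=u/(2+u)$ and $q=v/(2-v)$ complete the proof. ∎

To apply the lemma we use a circular representation of the scattering matrix, of the type introduced in Ref. [12]. Divide $U\in{\rm U}(M)$ into blocks of sizes $N$ and $M-N$. For ${\rm Im}\,\varepsilon>0$ put $w=e^{i\varepsilon/M}$ and

$$S_M(\varepsilon)=wU_{11}+w^2U_{12}(1-wU_{22})^{-1}U_{21}.$$

The matrix $(1+S_M)(1-S_M)^{-1}$ is the upper left block of $(1+wU)(1-wU)^{-1}$. It therefore equals

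$$\frac iM\sum_n\xi_n\xi_n^\dagger\cot\frac{\varepsilon-\epsilon_n}{2M}.$$

Here $e^{-i\epsilon_n/M}$, $|\epsilon_n|\le\pi M$, are the eigenvalues of $U$, and $\xi_n/\sqrt M$ are the first $N$ components of its eigenvectors. As $M\to\infty$ the $\epsilon_n$ tend to the sine process and the $\xi_n$ to independent Gaussians. The tail bound is uniform in $M$, so the sum tends to $iK$ and $S_M\to-S$ in law, jointly at any finite set of energies.

The law of $S_M$ is unchanged by multiplication with fixed unitary matrices on either side. Hence also $S_M\to S$, and

$$S(\cdot)\ \text{ and }\ U_1S(\cdot)U_2\ \text{ have the same law for all }U_1,U_2\in{\rm U}(N).\tag{10}$$

In a basis of eigenvectors of $\sigma_x$, the matrix $\mathcal U={\rm diag}(U,U^*)$ is the real form of $U$, and $\tilde T=w(T\oplus1)$ is diagonal. Take the Schur complement, and note that $\langle{\rm Tr}\ln(1-wU_{22})\rangle=0$ by phase invariance, and likewise for $U_{22}^*$. This gives

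$$\Phi_M(\varepsilon)\equiv\langle{\rm Tr}\ln(1-T\mathcal S_M)\rangle=\langle{\rm Tr}\ln(1-\tilde T\mathcal U)\rangle.$$

By Lemma 1, $\partial_\varepsilon\Phi_M=\frac i2\iint\Psi_{\tilde T}$. The $M-N$ added pairs do not contribute to the sum in Eq. (9). They contribute to the product the factor

$$\left[\frac{1-v(1-w^2)/2}{1+u(1-w^2)/2}\right]^{M-N}\to e^{i\varepsilon(u+v)},$$

which is bounded by $(1+cu)^{-3}$ for large $M$, with $c>0$. The remaining factors are $O(1+u)$. Thus $\partial_\varepsilon\Phi_M\to\partial_\varepsilon\Phi$ locally uniformly in the upper half plane, where

$$\Phi=\frac12\int_0^\infty du\int_0^2dv\,\frac{e^{i\varepsilon(u+v)}}{u+v}\,\Psi_T(u,v).\tag{11}$$

The function ${\rm Im\,Tr}\ln(1-T\mathcal S)$ is bounded and continuous on strict contractions, so its average is the limit of ${\rm Im}\,\Phi_M$. It can differ from ${\rm Im}\,\Phi$ only by a constant, and the limit $\varepsilon\to i\infty$ shows that this constant is zero.

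Since $0<\theta_j+\chi_j<\pi$, each $|g_j|$ grows at least linearly in $u$. Hence $\Psi_T=O(u^{-1/2})$, and Eq. (11) is absolutely convergent and continuous up to real $\varepsilon$. By bounded convergence we may insert ${\rm Im}\,\Phi$ in Eq. (8) for almost every real $\varepsilon$. Monotonicity of $\langle n\rangle$ extends the result to every $\varepsilon$. Finally, the constant in Eq. (8) vanishes, because $\langle n(E)\rangle\to0$ as $E\to0$ and $\Phi$ is real at $E=0$. We have proved the following.

**Theorem 1.** *For every $N\ge1$, all $\Gamma_j\in(0,1]$, all $\delta,\Delta>0$, and $0<E<\Delta$,*

$$\langle n(E)\rangle=x(E)-\frac1\pi\,{\rm Im}\,\Phi,$$

*where $\Phi$ is given by Eqs. (9) and (11) with $\tau_{j\pm}=e^{i(\theta_j\pm\chi_j)}$.*

As a check, take $N=1$, $\Gamma=1$, and $\Delta/\delta\to0$. Then $SS^*=1$, so there is no level below $\Delta$. The integral is elementary and gives $\Phi=\ln(1+e^{2i\theta})$, whence $\langle n\rangle=0$ as required.

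We now take equal tunnel probabilities, drop the index $j$, and let $N\to\infty$. We examine a bounded window of unfolded energies around a point $x_0$. The parameters $\Gamma$, $\Delta/\delta$, and $x_0$ may depend on $N$ in any way, provided that $x_{\max}-x_0\to\infty$. The symbols $\lesssim$ and $\asymp$ denote bounds up to constants independent of $N$.

With $a(\vartheta)=(1-e^{2i\vartheta})/2$ we have

$$f=1-va(\theta),\qquad g=\prod_\pm[1+ua(\theta\pm\chi)],\qquad h=1+ue^{i\theta}\cos\theta,$$

$$\Psi_T=f^{N-1}\mathcal B(u),\qquad\mathcal B=N\sin^2\!\chi\;e^{2i\theta}\,h\,g^{-N/2-1}.$$

All estimates rest on $|a(\vartheta)|=|\sin\vartheta|$ and the identities

$$|f|^2=1-v(2-v)\sin^2\theta,\qquad|1+ua(\vartheta)|^2=1+u(u+2)\sin^2\vartheta,\tag{12}$$

$$\partial_\theta f-ivf=-iv(2-v)a(\theta),\qquad\partial_\vartheta\ln(1+ua)=-iu+\frac{iu(u+2)a}{1+ua}.\tag{13}$$

Put $\eta=\pi/2-\theta$ and $b=\sin(\theta+\chi)$. Equation (6) gives $\chi\ge\theta$, $0\le d\chi/d\theta\le1$, and $|\sin(\theta-\chi)|\le b\asymp\cos\theta\sin\chi$. We abbreviate

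$$G=N\sin^2\chi,\qquad P=N\sin^2\theta,\qquad D=Nb^2,$$

$$V=\frac1{1+P},\qquad L=\min(D^{-1},D^{-1/2}),\qquad\mu=GL(1+L\cos\theta).$$

For $N\ge24$, Eq. (12) implies

$$|f|^{N-2}\le e^{-Pv(2-v)/4},\qquad|\mathcal B|\le G\,\frac{1+u\cos\theta}{[1+Du(u+2)/24]^6}.\tag{14}$$

Consequently, for $-\frac12\le k\le3$,

$$\int_0^2[v(2-v)]^k|f|^{N-2}dv\lesssim V^{k+1},\qquad\int_0^\infty u^k|\mathcal B|\,du\lesssim\mu L^k.\tag{15}$$

If $\theta\le\pi/4$, then $D\asymp G$ and $\mu\lesssim1$. If $\theta\ge\pi/4$, then $G\asymp P\asymp N$, $b\asymp\eta$, and $\mu\lesssim NL$.

Across the window $\theta$ varies by $O(1/N)$, so $\sqrt G$, $\sqrt P$, and $\sqrt N\eta$ vary by $o(1)$. Passing to a subsequence, we assume that all three converge in $[0,\infty]$. If $G\to0$, the inequality $u+v\ge\sqrt{uv}$ gives $|\Phi|\lesssim\mu\sqrt{V/L}\lesssim G^{1/4}\to0$, and the limiting density is 1. From now on $G$ is bounded away from zero.

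The first step is to freeze $\theta$ at its value $\theta_0$ at $x_0$. The operator $\mathcal D=N^{-1}\partial_\theta-\partial_\varepsilon$ differentiates at constant $x$. By Eq. (13),

$$|\mathcal D\Phi|\lesssim\iint\frac{|f|^{N-2}|\mathcal B|}{u+v}\Big[v(2-v)\sin\theta+u(u+2)b+\frac{u+v}N+\frac1{\sqrt{NG}}\Big]du\,dv.$$

We bound $u+v$ from below by $u$, $v$, or $\sqrt{uv}$. By Eq. (15) the four terms are then at most a constant times

$$\mu\sin\theta\,\min\big(V,V^{3/2}L^{-1/2}\big),\qquad\mu b(1+L)\min\big(V,\sqrt{LV}\big),\qquad\frac{\mu V}N,\qquad\mu\sqrt{\frac V{NGL}}.$$

For $\theta\le\pi/4$ we have $L\asymp1/G\lesssim1$, and each term is $O(N^{-1/2})$. For $\theta\ge\pi/4$ we use $V\asymp1/N$ and $L(1+L)\lesssim1/D$, and each term is $O(1/Nb)$. Uniformly in real $\varepsilon$, therefore,

$$|\mathcal D\Phi|\lesssim N^{-1/2}+(N\eta)^{-1}.$$

Moving $\theta$ to $\theta_0$ at constant $x$ thus changes $\Phi$ by $O(N^{-1/2}+|\ln(\eta/\eta_0)|)$.

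The logarithm tends to zero. This is clear if $\eta_0$ stays away from zero. Otherwise we use

$$x_{\max}-x=\frac{N\eta}\pi+\frac\Delta\delta(1-\cos\varphi),\qquad\tan\varphi=t\tan\eta.\tag{16}$$

For $\eta\le\pi/4$,

$$\frac{d\ln(1-\cos\varphi)}{d\ln\eta}=\frac{2\eta}{\sin2\eta}\cos\varphi\,(1+\cos\varphi)\ge1.$$

So $\ln\eta$ varies across the window by no more than $\ln(x_{\max}-x)$ does, which is $o(1)$.

We may therefore set $\theta=\theta_0$ and $\varepsilon=\pi x-N\theta_0$, with a uniform error $o(1)$ in $\langle n\rangle$. Differentiation with respect to $x$ removes the denominator in Eq. (11), and the density factorizes:

$$\rho=1-{\rm Re}\,(\hat F\hat B),\qquad\hat F=\frac12\int_0^2e^{i\varepsilon v}f^{N-1}dv,\qquad\hat B=\int_0^\infty e^{i\varepsilon u}\mathcal B\,du.\tag{17}$$

There are three cases.

(i) If $P\to\infty$ and $N\eta^2\to\infty$, then $|\hat F\hat B|\lesssim\mu V\to0$, and $\rho\to1$.

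(ii) If $P$ is bounded, then $|\hat B|\lesssim1$. The expansion $\ln f=iv\theta-\frac12\theta^2v(2-v)+O(\theta^3)$ gives

$$\hat F=\frac12\int_0^2e^{i\pi xv-Pv(2-v)/2}dv+o(1).$$

Hence $\rho\to1$ if $x_0\to\infty$. If $x_0$ is bounded we may take $x_0=0$, so that $\theta_0=0$. Then $\hat F=e^{i\pi x}\sin(\pi x)/\pi x$, and with $\lambda=1+u$,

$$\mathcal B=-\frac d{d\lambda}\big[1+t^2(\lambda^2-1)\big]^{-N/2}.$$

This is a probability density, with a tail that tends to $e^{-g_{\rm A}(\lambda^2-1)/4}$ if $2Nt^2\to g_{\rm A}$. Equation (17) reduces to Eq. (1).

(iii) If $N\eta^2$ is bounded, then $|\hat F|\lesssim1/N$ and $L\asymp1/(\sqrt N\eta)$. We have $\pi y=\varepsilon-N\eta$, so

$$\hat B=-N\int_0^\infty e^{i\pi yu}\beta(u)\,du,\qquad\beta=-N^{-1}e^{iN\eta u}\mathcal B.$$

Put $\eta'=\pi/2-\chi\le\eta$. Modulo $\pi$, the angles $\theta\pm\chi$ equal $-\eta\mp\eta'$. For small $\vartheta$ and all $u\ge0$,

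$$\frac a{1+ua}=-i\vartheta+O\big((1+u)\vartheta^2\big).\tag{18}$$

It follows that $|\partial_u\ln\beta|\lesssim\eta+N\eta^2(1+u)$. By Eq. (15) the total variation of $\beta$ is $O(1)$. An integration by parts shows that $\rho\to1$ if $|y|\to\infty$.

It remains to treat bounded $y$, for which we may take $x_0=N/2$. Then $N\eta=(\pi\Delta/\delta)\cos\varphi\sim\pi\Delta/\delta$, which diverges because $\Delta/\delta=x_{\max}-x_0$. Equations (13) and (18) give

$$\ln(1+ua)=-iu\vartheta+\tfrac12u(u+2)\vartheta^2+O\big((1+u)^3|\vartheta|^3\big).$$

With $\sigma_N^2=N(\eta^2+\eta'^2)\sim(2-t^2)N\eta^2$, this implies

$$\ln\beta=-\tfrac12\sigma_N^2u(u+2)+O\big(\eta(1+u)+N\eta^3(1+u)^3\big).$$

Using Eq. (14) and $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, we find

$$\int_0^\infty\big|\beta-e^{-\sigma_N^2u(u+2)/2}\big|\,du\lesssim\eta L^2+N\eta^3L^4\lesssim\frac1{N\eta}\to0.$$

For the other factor we use the symmetry $f(2-v)=e^{2i\theta}f(v)^*$. It gives $2\hat F=I+e^{2\pi ix-2i\theta}I^*$, where $I=\int_0^1e^{i\varepsilon v}f^{N-1}dv$. Since $a(\theta)=1+O(\eta)$ and $|\varepsilon|\lesssim N\eta$, we have $NI=1+O(\eta)$, and so

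$$N\hat F=\tfrac12\big[1-(-1)^Ne^{2\pi iy}\big]+O(\eta).$$

The error contributes $O(\eta L)=O(N^{-1/2})$ to $\rho$. Substitution in Eq. (17) yields Eq. (2) with $\sigma=\sigma_N$, up to a uniform $o(1)$.

Finally, if $\Delta/\delta\gg\sqrt N$, then case (iii) forces $y\to\infty$, so that no second symmetry point occurs. We collect the results. Convergence of densities means convergence of their integrals against continuous functions of compact support.

**Theorem 2.** *Let all $\Gamma_j=\Gamma$ and $N\to\infty$. Let $\Gamma$, $\Delta/\delta$, and $x_0\ge0$ depend on $N$, with $x_{\max}-x_0\to\infty$. The mean density of the points $x(E_i)-x_0$ has the following limits.*

*(a) If $x_0=0$ and $2Nt^2\to g_{\rm A}\in[0,\infty]$, the limit on the positive axis is Eq. (1).*

*(b) If $x_0=N/2$, the parity of $N$ is fixed, and*

$$\frac{(2-t^2)\,\pi^2\Delta^2}{N\delta^2}\to\sigma^2<\infty,$$

*the limit is Eq. (2) for $\sigma>0$ and Eq. (3) for $\sigma=0$.*

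*(c) If $x_0\to\infty$, and either $|x_0-N/2|\to\infty$ or $\Delta/(\delta\sqrt N)\to\infty$, the limit is 1.*

The range of validity of Eq. (1) follows at once. If $\Delta-E\gg\Gamma^2\Delta/N$, then Eq. (16) gives $N\eta^2\to\infty$ and $x_{\max}-x\to\infty$. Case (iii) is excluded, and the only limits are Eq. (1) and its large-$x$ value 1. For $E\ll\Delta$ this proves the footnote of Ref. [2] in the case of many identical modes.

On the other hand, let $E_*$ be defined by $x(E_*)=N/2$. In Theorem 2(b) with $\sigma>0$,

$$\Delta-E_*\sim\frac{\sigma^2t^2}{2(2-t^2)}\,\frac\Delta N.$$

Since $\Gamma/2\le t\le\Gamma$, this can be made any constant multiple of $\Gamma^2\Delta/N$. The densities (2) are never constant. *The condition $\Delta-E\gg\Gamma^2\Delta/N$ therefore cannot be replaced by $\Delta-E\ge C\,\Gamma^2\Delta/N$, however large the constant $C$.* Note also that the second symmetry point, unlike the first, survives when $g_{\rm A}\to0$.

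We turn to the correlations of the levels near $E_*$, for a ballistic contact with $\Delta/\delta\to\infty$ and $\varepsilon_0\equiv\pi\Delta/\delta=o(\sqrt N)$. Now $r=0$ and $\varphi=\eta$. By Eq. (5), there is a level at $y=x-N/2$ precisely when $e^{-2\pi iy/N}$ is an eigenvalue of

$$Z(\varepsilon)=e^{-2i\varepsilon/N}S(\varepsilon)S^*(-\varepsilon).$$

We need one known result [13]. The inverse eigenvalues $\gamma_k$ of the time-delay matrix $Q=-iS^\dagger\partial_\varepsilon S$ have density proportional to $\prod_{i<j}(\gamma_i-\gamma_j)^2\prod_k\gamma_k^Ne^{-\gamma_k}$. The standard moments of this inverse Wishart law are

$$\langle{\rm Tr}\,Q\rangle=1,\qquad{\rm Var\,Tr}\,Q=\frac2{N^2-1},\qquad\langle{\rm Tr}\,Q^2\rangle=\frac{2N}{N^2-1}.\tag{19}$$

Below, $O_P$ and $o_P$ refer to bounds in probability, and $\|\cdot\|_2$ is the Hilbert-Schmidt norm.

For bounded $y$ we have $\eta=o(N^{-1/2})$ and $\varepsilon_0-\varepsilon=\varepsilon_0(1-\cos\eta)=o(N^{-1/2})$. Integration of $\|Q\|_2$ gives $\|Z(\varepsilon)-Z(\varepsilon_0)\|=o_P(1/N)$, uniformly in the window. Each eigenphase of $e^{2\pi iy/N}Z(\varepsilon)$ increases strictly with $E$. The levels $y_i$ therefore coincide, up to $o_P(1)$, with the eigenphases of $Z(\varepsilon_0)$ multiplied by $-N/2\pi$.

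We factorize

$$Z(\varepsilon_0)=Y\,WW^*,\qquad W=S(-\varepsilon_0),\qquad Y=e^{-2i\varepsilon_0/N}S(\varepsilon_0)W^\dagger.$$

By Eq. (10), $W$ is Haar distributed and independent of $Y$, and the law of $Y$ is invariant under unitary conjugation.

The eigenvalue law of $WW^*$ is known [14], and we recall the argument. Schur orthogonality gives $\langle s_\nu(WW^*)\rangle=1$ for every Schur function $s_\nu$ with at most $N$ rows. The Haar average of $s_\nu$ over ${\rm O}(N)$ is 1 if all rows are even, and 0 otherwise. By Pieri's rule, the average of $s_\nu(O)\,{\rm Det}(1+O)$ over ${\rm O}(N)$ is then also 1, because exactly one vertical strip makes all rows even. Both laws are carried by ${\rm SU}(N)$, so they have the same eigenvalue distribution.

Weyl's integration formula now shows that the eigenphases of $WW^*$ come in pairs $\pm\vartheta$, with one extra eigenphase at 0 if $N$ is odd. Those in $(0,\pi)$ are determinantal with kernel

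$$k_N(\vartheta-\vartheta')+(-1)^Nk_N(\vartheta+\vartheta'),\qquad k_N(\vartheta)=\frac{\sin(N\vartheta/2)}{2\pi\sin(\vartheta/2)}.\tag{20}$$

After scaling, the kernel tends to

$$\frac{\sin\pi(y-y')}{\pi(y-y')}+(-1)^N\frac{\sin\pi(y+y')}{\pi(y+y')},\qquad y,y'>0.\tag{21}$$

Together with the mirror images $-y$, and the point $y=0$ for odd $N$, this is the point process of class D ($N$ even) or class B ($N$ odd).

It remains to remove the factor $Y$. The path $e^{-i(\varepsilon+\varepsilon_0)/N}S(\varepsilon)W^\dagger$, $|\varepsilon|\le\varepsilon_0$, joins 1 to $Y$. By Eq. (19) its Hilbert-Schmidt length is $O_P(\varepsilon_0/\sqrt N)=o_P(1)$, and the phase of its determinant changes by $O_P(\varepsilon_0/N)$. For a Hermitian matrix we write $[B]=|{\rm Tr}\,B|+\|B\|_2$. Then

$$Y=\frac{1+iB}{1-iB},\qquad[B]=o_P(1).$$

The operator norm of $B$ can be many level spacings, so a norm estimate does not suffice. We instead bound the coefficients $e_k$ in ${\rm Det}(1+zA)=\sum_kz^ke_k(A)$, an approach used for other random matrices in Ref. [15].

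**Lemma 2.** *There is an absolute constant $C$ such that, for Hermitian $N\times N$ matrices $A$ and $B$, Haar distributed $U$, and $k\ge1$,*

$$\big\langle e_k(AUBU^\dagger)^2\big\rangle\le\big(C\,[A][B]/N\big)^{2k}.$$

*Proof.* We have $|{\rm Det}(1+zA)|\le\exp(|z|[A]+\frac12|z|^2[A]^2)$. Cauchy's estimate on $|z|=\sqrt k/[A]$ gives $|e_k(A)|\le(e^{3/2}[A])^kk^{-k/2}$.

For a diagram $\nu$ with two columns of lengths $p\ge q\ge0$, one has $s_\nu=e_pe_q-e_{p+1}e_{q-1}$. Convexity of $k\ln k$ yields the first of the bounds

$$|s_\nu(A)|\le\frac{2(e^{3/2}[A])^{p+q}}{\sqrt{p^pq^q}},\qquad s_\nu(1)\ge\frac1{p+1}\binom Np\binom Nq\ge\frac{N^{p+q}}{(p+1)\,p^pq^q}.$$

The second holds for $p\le N$, and $s_\nu$ vanishes for $p>N$. Now $e_k^2$ is the sum of the $k+1$ functions $s_\nu$ with $p+q=2k$, and $\langle s_\nu(AUBU^\dagger)\rangle=s_\nu(A)s_\nu(B)/s_\nu(1)$. The average is thus at most $4(k+1)(2k+1)(e^3[A][B]/N)^{2k}$. ∎

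Fix $y\ne0$ and put $c=2\pi y/N$. Let

$$A=i\,\frac{e^{ic}WW^*+1}{e^{ic}WW^*-1},\qquad\Sigma=\sum_k\sin^{-2}\tfrac12(\vartheta_k+c),$$

where $\vartheta_k$ are the eigenphases of $WW^*$. The eigenvalues of $A$ are $\cot\frac12(\vartheta_k+c)$, so $\|A\|_2^2\le\Sigma$. The mirror symmetry and the identity

$$\cot\tfrac12(c+\vartheta)+\cot\tfrac12(c-\vartheta)=\frac{\sin c}{\sin\frac12(c+\vartheta)\,\sin\frac12(c-\vartheta)}$$

give $|{\rm Tr}\,A|\le\frac12|c|\,\Sigma$.

By Eq. (20), the nonzero eigenphases have density at most $N/\pi$. The probability that one lies within $\kappa/N$ of $-c$ is $O(\kappa)$, and the others contribute $O(N^2/\kappa)$ to the mean of $\Sigma$. An eigenphase at 0 contributes $O(N^2)$. Hence $\Sigma=O_P(N^2)$ and $[A]=O_P(N)$.

We apply Lemma 2 conditionally on $W$ and the eigenvalues of $B$. The coefficients $e_k(AB)$ are real and $[A][B]/N=o_P(1)$, so $\sum_{k\ge1}|e_k(AB)|=o_P(1)$. With probability tending to one, ${\rm Det}(1+zAB)\ne0$ for all $z\in[0,1]$. This says that no eigenvalue of

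$$\frac{1+izB}{1-izB}\,WW^*$$

passes through $e^{-ic}$ as $z$ goes from 0 to 1. Applying this to finitely many values of $y$, we see that $Z(\varepsilon_0)$ and $WW^*$ have the same numbers of eigenvalues in the corresponding intervals, with probability tending to one. The levels therefore converge to the process (21).

Conversely, suppose that $\Delta/\delta$ is not $o(\sqrt N)$. Along a subsequence, Theorem 2(b) with $\sigma>0$ or Theorem 2(c) applies. The limiting mean density is then continuous, and for even $N$ it equals 1 at $y=0$. If the levels converged to the process (21), Fatou's lemma would force this density to dominate Eq. (3). That is impossible, since Eq. (3) equals 2 at the origin for even $N$ and has an atom there for odd $N$. This proves our last result.

**Theorem 3.** *Let all $\Gamma_j=1$, let $N\to\infty$ with fixed parity, and let $\Delta/\delta\to\infty$. The points $x(E_i)-N/2$ converge in law to the process of class D ($N$ even) or class B ($N$ odd) if and only if $\Delta/\delta=o(\sqrt N)$. In that regime and for odd $N$, the distance from $E_*$ to the nearest level tends to zero in probability, in units of the local level spacing.*

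In summary, we have computed the mean counting function of the model of Ref. [2] throughout the superconducting gap. For many identical modes, the low-energy density of states extends until $\Delta-E$ is of order $\Gamma^2\Delta/N$, and in general no further. For $1\ll\Delta/\delta\ll\sqrt N$ and a ballistic contact, the spectrum near $E_*$ has the statistics of class D or B, although the Hamiltonian belongs to class C. For odd $N$ it then contains a level at an asymptotically sample-independent energy. Two questions remain open: the correlations near $E_*$ in the presence of a tunnel barrier, and those at $\Delta/\delta$ of order $\sqrt N$. In both cases we have obtained only the mean density. In the second we expect a crossover of the Pandey-Mehta type [16].

---

[1] A. Altland and M. R. Zirnbauer, Phys. Rev. Lett. **76**, 3420 (1996); Phys. Rev. B **55**, 1142 (1997).

[2] K. M. Frahm, P. W. Brouwer, J. A. Melsen, and C. W. J. Beenakker, Phys. Rev. Lett. **76**, 2981 (1996). The GUE describes a real grain up to the energy $\Delta$ if $\Delta$ is small compared with the inverse ergodic time.

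[3] V. A. Koziy and M. A. Skvortsov, *Crossovers between superconducting symmetry classes*, arXiv:1106.3863.

[4] C. W. J. Beenakker, *Andreev billiards*, Lect. Notes Phys. **667**, 131 (2005).

[5] J. Reutlinger, L. Glazman, Yu. V. Nazarov, and W. Belzig, Phys. Rev. Lett. **112**, 067001 (2014).

[6] T. Yokoyama and Yu. V. Nazarov, *Singularities of Andreev spectrum in multi-terminal Josephson junction*, arXiv:1508.00146.

[7] D. A. Ivanov, J. Math. Phys. **43**, 126 (2002).

[8] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

[9] C. W. J. Beenakker, Phys. Rev. Lett. **67**, 3836 (1991).

[10] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995). This is our reference for the identities on Schur functions.

[11] R. Howe, Trans. Amer. Math. Soc. **313**, 539 (1989). Invariant theory was used for supersymmetric averages over the unitary group by J. B. Conrey, D. W. Farmer, and M. R. Zirnbauer, arXiv:math-ph/0511024.

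[12] P. W. Brouwer and M. Büttiker, Europhys. Lett. **37**, 441 (1997).

[13] P. W. Brouwer, K. M. Frahm, and C. W. J. Beenakker, Phys. Rev. Lett. **78**, 4737 (1997).

[14] E. M. Rains, Electron. J. Combin. **5**, R12 (1998); J. Baik and E. M. Rains, Duke Math. J. **109**, 1 (2001).

[15] C. Bordenave, D. Chafaï, and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).

[16] A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983).
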